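# Optimal Estimation of a Node's Graphlet Degrees of Any Order in Large Directed and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet orbit degrees of a node count the connected induced subgraphs (CISes) that contain it, classified by their shape and by the node's position. Existing sampling methods with error guarantees first read a whole neighborhood of the node, and it has not been known how much of this work is necessary. We settle this question for every fixed graphlet size $k$.

We give a method, LODE, that starts from the node with no preprocessing, draws independent and exactly uniform $k$-node CISes containing it, and returns unbiased estimates of all its orbit degrees. LODE is instance optimal. On every graph and node, no correct crawler draws the same number of samples, or reaches a fixed accuracy, faster by more than a factor depending only on $k$.

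We also determine the worst-case complexity, up to such a factor, jointly in the number of nodes $n$, the degree bound $\Delta$, and the relative $L_1$ error. At fixed error it is $\Theta(\Delta^{\lfloor (k-1)^2/4\rfloor/(k-1)})$ in terms of $\Delta$, about the fourth root of the cost of enumeration. In terms of $n$ it is of order $n^{1/2}$, $n^{2/3}$, $n$, and $n^{6/5}$ for $k=3,4,5,6$, and $n^{2-2/(k-3)}$ for all $k\ge7$. The lower bounds are unconditional.

## 1. Introduction

A graphlet is a small connected graph, and an orbit is a class of its nodes under automorphisms. Pržulj [1] proposed describing a node $v$ by the number of CISes in which $v$ occupies each orbit. These orbit degrees are now standard features in the analysis of biological and social networks. They are expensive to compute: if degrees are at most $\Delta$, one node can lie in $\Theta(\Delta^{k-1})$ CISes with $k$ nodes.

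Wang et al. [2] introduced the problem of estimating the orbit degrees of **a given node** by sampling. Their methods SAND and SAND-3D treat undirected graphlets with at most four nodes and directed graphlets with three, and they leave larger graphlets open. These methods compute exact weights before drawing any sample. This takes up to $\Theta(\Delta)$ steps for $k=3$ and $\Theta(\Delta^2)$ steps for $k=4$, and the same approach takes $\Delta^{k-2}$ steps in general.

Some exploration is unavoidable, because a single hub a few hops away can lie in most of the CISes that contain $v$. We determine how much is needed. Our contributions are as follows.

1) For every $k\ge3$, we give a method LODE that draws $q$ independent uniform $k$-node CISes containing $v$ in expected time $O(q+\Psi_q)$, where $\Psi_q$ is an explicit function of the input. It yields unbiased estimates of all directed or undirected orbit degrees, with exact variance formulas (Theorem 5).

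2) We prove that every correct crawler needs time $\Omega(q+\Psi_q)$ to draw these samples on **every input**, even if it is tuned to that input and its samples are only approximately uniform. LODE is optimal in the same sense for estimation at any fixed accuracy (Theorem 6).

3) We determine the worst-case complexity of estimation in $n$, $\Delta$, and the error $\varepsilon$ together (Theorem 7). The lower bound holds even for algorithms that may query any node and receive all degrees for free. Table 1 lists the resulting exponents.

**Table 1: Optimal worst-case cost at a fixed small error. Each entry is both an upper and a lower bound.**

| $k$ | 3 | 4 | 5 | 6 | $k\ge7$ |
|---|---|---|---|---|---|
| in terms of $\Delta$ | $\Delta^{1/2}$ | $\Delta^{2/3}$ | $\Delta$ | $\Delta^{6/5}$ | $\Delta^{\lfloor (k-1)^2/4\rfloor/(k-1)}$ |
| in terms of $n$ | $n^{1/2}$ | $n^{2/3}$ | $n$ | $n^{6/5}$ | $n^{2-2/(k-3)}$ |

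Section 2 defines the problem, and Section 3 states two tools. Sections 4 and 5 describe the sampler and the estimator. Section 6 establishes their optimality. Section 7 discusses related work, and Section 8 concludes.

## 2. Problem Formulation

Let $G=(V,E,L)$ be a simple graph with $n$ nodes. As in [2], $E$ consists of undirected edges, and for a directed network $L$ labels each edge with $\to$, $\leftarrow$, or $\leftrightarrow$. Neighbors, degrees, and connectivity refer to $(V,E)$. Node $x$ has neighbor list $N_x$ and degree $d_x\le\Delta$, where the bound $\Delta$ is known.

Fix $k\ge3$ and write $r=k-1$. **All constants, including those in $O$, $\Omega$, and $\Theta$, depend only on $k$.**

We identify a CIS with its node set. For $0\le j\le r$, let $\mathcal S_j$ be the set of CISes consisting of $v$ and $j$ other nodes. Put $Z_j=|\mathcal S_j|$ and $Z=Z_r$. We assume $Z\ge1$, which a truncated search checks in $O(1)$ time. For each of the $J$ orbits of $k$-node graphlets, the **orbit degree** $d_v^{(i)}$ is the number of members of $\mathcal S_r$ in which $v$ occupies orbit $i$. Thus $\sum_i d_v^{(i)}=Z$.

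An algorithm returns an **$\varepsilon$-estimate** if its output satisfies
$$\sum_{i=1}^J\big|\hat d_v^{(i)}-d_v^{(i)}\big|\le\varepsilon Z$$
with probability at least $2/3$. It returns a **normalized $\varepsilon$-estimate** if, with the same probability, its output is within $L_1$ distance $\varepsilon$ of $(d_v^{(i)}/Z)_i$.

The graph is accessed through three kinds of queries:

- the degree of a node;
- the neighbor at a given position of a node's list;
- whether two nodes are adjacent, and with which label.

A **crawler** receives $v$ and $\Delta$, does not know $n$, and may query only $v$ and nodes returned by earlier queries. A **global algorithm** also receives $V$ and all degrees, and may query any nodes. Our method is a crawler. In running times, queries, arithmetic operations, and draws of uniform or exponential random variables have unit cost.

Let $c_j(x)$ be the number of members of $\mathcal S_j$ that contain $x$. Define
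$$I(x)=\sum_{j=0}^{r-1}c_j(x)\,\Delta^{r-1-j},\qquad \Psi_q=\sum_{x\in V}d_x\min\Big\{1,\frac{q\,I(x)}{Z}\Big\}.\tag{1}$$
Informally, $I(x)$ is the number of CISes that could be hidden behind one unread entry of $N_x$. Our method does not need to know $I$, $Z$, or $\Psi_q$. Table 2 collects the notation. All proofs are in the Appendix.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $r$ | $k-1$ |
| $\mathcal S_j$, $Z_j$ | the CISes with $j+1$ nodes that contain $v$, and their number |
| $Z$ | $Z_r$, the sum of the $k$-node orbit degrees of $v$ |
| $c_j(x)$ | the number of members of $\mathcal S_j$ containing $x$ |
| $q$, $B$ | the number of samples and the exploration budget |
| $\Psi_q$, $\Lambda$ | the cost on a given input, Eq. (1), and in the worst case, Eq. (3) |

## 3. Preliminaries

The first theorem bounds the small CISes around $v$, and the degrees of their nodes, in terms of the number of $k$-node CISes.

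**Theorem 1 (Growth of CIS counts).** *We have:*

*(I)* $\sum_{j=0}^r Z_j\le2^rZ$;

*(II)* $\sum_x c_j(x)\,d_x^{\,r-j}=O(Z)$ *for* $0\le j<r$;

*(III)* $Z_j=O(Z^{j/r})$ *for* $0\le j\le r$.

The second theorem turns a rejection sampler into a counter. When all $U_a$ are equal, it is the principle of Huber's estimator [3]. We need the success probability to be allowed to change during the run.

**Theorem 2 (Counting with a random clock).** *Let $\mathcal S$ have $Z\ge1$ elements, and let $U_1,U_2,\ldots\ge Z$ be a fixed bounded sequence. Run independent trials, where trial $a$ returns each element of $\mathcal S$ with probability $1/U_a$ and otherwise fails. At trial $a$, advance a clock by an independent exponential variable with mean $1/U_a$.*

*Then the first $q$ returned elements are independent and uniform. The clock value $T$ at the $q$-th success is independent of them and has the Gamma distribution with shape $q$ and rate $Z$.*

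## 4. Sampling $k$-Node CISes

**Basic idea.** We can grow a tree from $v$ by repeatedly choosing a random position in $\{1,\dots,\Delta\}$ of a neighbor list, and failing if that position is empty. All trees are then equally likely, but failures may be very frequent. Reading a list in advance removes the failures that occur at that list. We therefore spend a budget $B$ on the lists reached by the most partial trees, and use random positions after leaving the explored part. The output is uniform for every budget. Only the success probability depends on $B$.

### 4.1 Method for Exploring the Graph

A **shape** is a map $p:\{1,\dots,r\}\to\{0,\dots,r-1\}$ with $p(h)<h$. There are $r!$ shapes. A **$p$-sequence of length $h$** is a tuple $(x_0,\dots,x_h)$ with $x_0=v$ and $x_l\in N_{x_{p(l)}}$ for $1\le l\le h$. Its nodes may repeat. It is **full** if $h=r$.

**Method Prepare$(B)$.** For each shape $p$, we construct node sets $R_{p,1},\dots,R_{p,r}$ in order. Call a $p$-sequence of length $h$ **known** if $x_{p(l)}\in R_{p,l}$ for all $1\le l\le h$. For $h=1,\dots,r$, do the following.

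**Step 1)** Compute the nonzero values of $W_{p,h}(x)$, the number of known $p$-sequences of length $h-1$ with $x_{p(h)}=x$.

**Step 2)** If $h=r$, set $R_{p,h}=\emptyset$. Otherwise, order the nodes with $W_{p,h}(x)>0$ by decreasing $W_{p,h}$, breaking ties by name. Let $R_{p,h}$ be the longest prefix whose total degree is at most $B$, and read the lists of its nodes.

Finally, compute
$$U_B=\sum_p\sum_{h=1}^r\ \sum_{x\notin R_{p,h}}W_{p,h}(x)\,d_x\,\Delta^{r-h}.\tag{2}$$

There may be far more than $B$ known sequences, but they are never listed. The Appendix implements Prepare$(B)$ in $O(B)$ expected time.

### 4.2 Method for Drawing a CIS

For $S\in\mathcal S_r$, let $\mu(S)$ count the pairs consisting of a shape $p$ and a full $p$-sequence with node set $S$. Since $S$ is connected, $\mu(S)\ge1$. The value depends only on the subgraph induced by $S$ and its root $v$.

**Method Trial$(B)$.**

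**Step 1)** Choose a shape $p$, an index $h$, and a known $p$-sequence of length $h-1$ with $x_{p(h)}\notin R_{p,h}$. Each such choice has probability $d_{x_{p(h)}}\Delta^{r-h}/U_B$.

**Step 2)** Choose $x_h$ uniformly from $N_{x_{p(h)}}$.

**Step 3)** For $l=h+1,\dots,r$, choose $a$ uniformly from $\{1,\dots,\Delta\}$. Fail if $a>d_{x_{p(l)}}$. Otherwise let $x_l$ be the $a$-th neighbor of $x_{p(l)}$.

**Step 4)** Fail if a node repeats. Otherwise return $S=\{x_0,\dots,x_r\}$ with probability $1/\mu(S)$, and fail with the remaining probability.

A trial takes $O(1)$ time. The next two theorems give its output distribution and its success probability.

**Theorem 3.** *For every $B\ge1$, Trial$(B)$ returns each member of $\mathcal S_r$ with probability exactly $1/U_B$. Moreover, $Z\le U_B\le r\cdot r!\,\Delta^r$.*

**Theorem 4.** *If $B\ge\Psi_q$, then Trial$(B)$ succeeds with probability*
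$$\frac Z{U_B}=\Omega\Big(\frac q{q+\Psi_q}\Big).$$

## 5. LODE: Estimation of Orbit Degrees

LODE (Local Orbit Degree Estimation) doubles the budget until it has enough samples. Samples from all budgets are kept, and the clock of Theorem 2 combines the rounds.

**Algorithm 1: LODE$(v,\Delta,q)$.**

1. Set $T\gets0$.
2. For $B=1,2,4,\dots$, run Prepare$(B)$ and then repeat the following $B$ times:
   - add to $T$ an exponential variable with mean $1/U_B$;
   - run Trial$(B)$ and record its output if it succeeds;
   - if $q$ CISes have been recorded, go to line 3.
3. Let $m_i$ be the number of recorded CISes in which $v$ occupies orbit $i$. Return the CISes and the estimates
$$\hat d_v^{(i)}=\frac{m_i}{q}\cdot\frac{q-1}{T}.$$

Edge directions are used only to classify the samples in line 3. The same algorithm therefore handles directed and undirected orbits.

**Theorem 5.** *(I) For every $q\ge1$, LODE returns $q$ independent uniform members of $\mathcal S_r$ in expected time $O(q+\Psi_q)$.*

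*(II) For $q\ge3$, each $\hat d_v^{(i)}$ is unbiased, and*
$$\operatorname{Var}(\hat d_v^{(i)})=\frac{d_v^{(i)}\big((q-1)Z+d_v^{(i)}\big)}{q(q-2)}\le\frac{d_v^{(i)}Z}{q-2}.$$

*(III) For $q\ge2+3J/\varepsilon^2$, the vector $(\hat d_v^{(i)})_i$ is an $\varepsilon$-estimate, and $(m_i/q)_i$ is a normalized $\varepsilon$-estimate.*

## 6. Evaluation

We evaluate LODE analytically, by comparing it with all correct algorithms.

### 6.1 Cost on Every Input

**Theorem 6 (Instance optimality).** *Fix $\Delta$, a crawler, and any input $(G,v)$ with degrees at most $\Delta$. Let $Q$ be the crawler's expected number of queries on this input.*

*(I) Suppose that, on all inputs with degrees at most $\Delta$, its output is within total variation distance $1/3$ of $q$ independent uniform members of $\mathcal S_r$. Then $Q+1=\Omega(\Psi_q)$.*

*(II) Suppose that it returns a $\frac12$-estimate on all such inputs. Then $Q+1=\Omega(\Psi_1)$.*

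Writing $q$ samples takes time $\Omega(q)$, so part (I) matches Theorem 5 for every $q$. Since $\Psi_q\le q\Psi_1$, part (II) matches it for every fixed $\varepsilon\le\frac12$.

Two consequences of Eq. (1) help to interpret this result.

**Observation 1.** We have $Z_j=O(\Delta^j)$, and hence $\Psi_q=O(q\Delta^r/Z)$. If $d_v=\Omega(\Delta)$, then $Z=\Omega(\Delta^r)$ by Theorem 1(II), and LODE takes $O(1)$ time per sample. The nodes that are hardest for enumeration are thus the easiest for sampling.

**Observation 2.** A degree bound is necessary. Letting $\Delta\to\infty$ shows that a crawler correct on all graphs takes time at least proportional to the total degree of the nodes within distance $k-3$ of $v$.

### 6.2 Cost in the Worst Case

The following example explains the exponents. In a tree with branching factor $\lambda$, the root lies in about $\lambda^r$ CISes. A hub of degree $\Delta$ at depth $j$ adds about $\Delta^{r-j}$ more. The hub matters when $\lambda=\Delta^{(r-j)/r}$, and it can then hide among $\lambda^j=\Delta^{j(r-j)/r}$ positions. This number is largest for $j$ near $r/2$.

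The general bound also accounts for the accuracy and for the limited supply of nodes. For real $q\ge1$, define
$$\Lambda(n,\Delta,q)=\max_{0\le t<r}\Lambda_t,\qquad \Lambda_t=\min\Big\{(q\Delta^t)^{1-t/r},\ (q\,n^t\Delta^t)^{1/(t+1)}\Big\}.\tag{3}$$

**Theorem 7 (Worst-case complexity).** *(I) On every input, $q+\Psi_q=O(\Lambda(n,\Delta,q))$. Hence LODE returns an $\varepsilon$-estimate and a normalized $\varepsilon$-estimate in expected time $O(\Lambda(n,\Delta,\varepsilon^{-2}))$.*

*(II) There are constants $\Delta_0$ and $\varepsilon_0>0$ with the following property. Let $\Delta_0\le\Delta\le n$, $\varepsilon\le\varepsilon_0$, and $\varepsilon^{-2}\le\min\{\Delta^r,n\Delta\}$. Suppose a global algorithm returns an $\varepsilon$-estimate, or a normalized $\varepsilon$-estimate, on all undirected $n$-node graphs with degrees at most $\Delta$. Then it makes $\Omega(\Lambda(n,\Delta,\varepsilon^{-2}))$ expected queries on one of them.*

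For still smaller $\varepsilon$, the query complexity is $\Theta(\min\{\Delta^r,n\Delta\})$. The lower bound follows from the end of the stated range, since $\Lambda\ge\Lambda_0=q$. The upper bound follows by reading the lists of all nodes within distance $r-1$ of $v$.

To obtain Table 1, fix $\varepsilon$. For large $n$, the exponent of $\Delta$ is $\max_t t(r-t)/r=\lfloor r^2/4\rfloor/r$. For $\Delta=n$, the exponent of $n$ is
$$\max_t\ \min\Big\{\frac{t(r-t)}r,\frac{2t}{t+1}\Big\}.$$
This equals $\frac12,\frac23,1,\frac65$ for $r=2,3,4,5$. For $r\ge6$, the choice $t=r-3$ gives $2-2/(r-2)$. Smaller $t$ lowers the second term, and larger $t$ makes the first term at most $2-4/r$, so this choice is the best.

## 7. Related Work

**Orbit degrees.** Exact methods such as those of Hočevar and Demšar [4] and Pashanasangi and Seshadhri [5] use linear relations between orbits and process the whole graph. Elenberg et al. [6] study local 4-node profiles in a distributed setting, and Rossi et al. [7] estimate global and per-edge graphlet counts. The closest work on our problem is that of Wang et al. [2]. Our trials follow their scheme, also used by Jha et al. [8], of sampling a tree and correcting for the number of ways to obtain a CIS. We know of no earlier query lower bounds for estimating a given node's orbit degree vector.

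**Sampling from the whole graph.** Color coding [9] and Bressan's exactly uniform sampler [10] handle every $k$ after linear-time preprocessing. Bressan also gives an approximately uniform sampler with $O(n\log n)$ preprocessing at fixed accuracy. Color coding can be restricted to CISes containing $v$, but it then reads the ball around $v$. The samplers of [10] draw from all CISes of the graph, of which those containing $v$ may be a negligible fraction.

**Sublinear algorithms.** Hidden hubs and norm inequalities are central to the estimation of stars and degree moments [11, 12], for which Fan and Shin [13] recently obtained the optimal dependence on $\varepsilon$ under edge sampling. Rejection at an empty list position is standard. So are lower bounds that encode independent bits by degree-preserving edge switches [14]. Our antichain argument adapts Erdős's treatment of the Littlewood–Offord problem [15].

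**Instance optimality.** The notion is due to Fagin et al. [16]. The closest result in method is that of Bertram et al. [17], who estimate a personalized PageRank value within polylogarithmic factors of the instance optimum. They also combine deterministic exploration with sampling under a doubling budget, and their cost is also a sum of truncated contributions of nodes. In that setting, probability mass is propagated along walks. Here the objects branch, their nodes must be distinct, and their total number is unknown. Theorem 1 is what controls repeated nodes and yields the exponents in Table 1.

## 8. Conclusions and Future Work

For every fixed graphlet size, LODE samples the CISes containing a given node at the optimal crawling cost on every input. It estimates that node's orbit degrees at the optimal worst-case cost in $n$, $\Delta$, and $\varepsilon$.

Several questions remain. We have not optimized the dependence on $k$. Our error is measured against $Z$, so an orbit of frequency $f$ needs about $1/(f\varepsilon^2)$ samples for relative error $\varepsilon$, and special methods may do better for particular rare orbits. Finally, global algorithms may be faster when the graph is promised to have few edges.

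## Appendix

### Implementation Details

Fix $p$ and $h$. The indices $0,\dots,h-1$ form a tree with edges $\{p(l),l\}$. Associate with edge $\{p(l),l\}$ the list
$$\{(x,y):x\in R_{p,l},\ y\in N_x\},$$
which has at most $B$ pairs. The known sequences of length $h-1$ are exactly the assignments of nodes to indices that have $x_0=v$ and respect these lists. Each index has at most $B$ candidate nodes, which we store in a hash table.

Root this tree at $p(h)$. Let $f_l(x)$ count the valid assignments of the subtree of $l$ in which $x_l=x$. For a candidate $x$,
$$f_l(x)=\prod_{l'\text{ child of }l}\ \sum_{y\text{ paired with }x\text{ on }\{l,l'\}}f_{l'}(y).$$
One bottom-up pass computes all these values in $O(B)$ expected time, and $W_{p,h}=f_{p(h)}$.

For each inner sum we build an alias table [18], in $O(B)$ total time. Given $x_{p(h)}$, a top-down pass then draws a uniform known sequence in $O(1)$ time. One further alias table over the terms of Eq. (2) completes Step 1 of Trial.

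Finding $R_{p,h}$ requires at most $B$ degree queries and one weighted selection. Repeated median finding [19] performs the selection in $O(B)$ time. The value $\mu(S)$ and the orbit of $v$ in $S$ are computed from $\binom k2$ adjacency queries in $O(1)$ time.

### Proof of Theorem 1

(I) The component of $v$ has at least $k$ nodes, so each member of $\mathcal S_j$ extends to a member of $\mathcal S_r$. A member of $\mathcal S_r$ has $2^r$ subsets containing $v$.

(II) Put $s=r-j$. The sum equals $\sum_{S\in\mathcal S_j}\sum_{x\in S}d_x^s$. By (I), the pairs $(S,x)$ with $d_x<2k$ contribute $O(Z)$.

If $d_x\ge2k$, adding any $s$ neighbors of $x$ outside $S$ gives a member of $\mathcal S_r$. The number of choices is at least
$$\binom{d_x-j}{s}\ge\frac{(d_x/2)^s}{s!}.$$
Each member of $\mathcal S_r$ arises from at most $k2^r$ pairs $(S,x)$. These pairs therefore also contribute $O(Z)$.

(III) We use induction, starting from $Z_0=1$. A spanning tree of a member of $\mathcal S_{j+1}$ has a leaf other than $v$, and deleting that leaf gives a member of $\mathcal S_j$. Hence $Z_{j+1}\le\sum_xc_j(x)d_x$. We also have $\sum_xc_j(x)=(j+1)Z_j$. With $s=r-j$, Hölder's inequality and (II) give
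$$Z_{j+1}\le\big((j+1)Z_j\big)^{1-1/s}\Big(\sum_xc_j(x)d_x^s\Big)^{1/s}=O\Big(Z^{\frac jr(1-\frac1s)+\frac1s}\Big).$$
The last exponent equals $(j+1)/r$. ∎

### Proof of Theorem 2

Conditional on success, the output of a trial is uniform. The returned elements are therefore independent and uniform, and they are independent of the success pattern and of the clock increments.

For $\theta\ge0$, let $L_a$ be the Laplace transform at $\theta$ of the clock time accumulated from trial $a$ through the next success. Then
$$L_a=\frac{U_a}{U_a+\theta}\Big(\frac Z{U_a}+\Big(1-\frac Z{U_a}\Big)L_{a+1}\Big),$$
which rearranges to
$$L_a-\frac Z{Z+\theta}=\frac{U_a-Z}{U_a+\theta}\Big(L_{a+1}-\frac Z{Z+\theta}\Big).$$
The multiplier lies in $[0,\,1-Z/\sup_aU_a]$, and all $L_a$ lie in $[0,1]$. Iterating gives $L_a=Z/(Z+\theta)$ for every $a$.

Thus, whatever has happened up to a success, the clock time until the next success is exponential with rate $Z$. So $T$ is a sum of $q$ independent such variables. ∎

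### Proof of Theorem 3

Fix a shape $p$ and a full $p$-sequence. Since $R_{p,r}=\emptyset$, there is a first index $h$ with $x_{p(h)}\notin R_{p,h}$. The trial can generate this shape and sequence only by choosing this $h$ in Step 1. It therefore generates them with probability
$$\frac{d_{x_{p(h)}}\Delta^{r-h}}{U_B}\cdot\frac1{d_{x_{p(h)}}}\cdot\frac1{\Delta^{r-h}}=\frac1{U_B}.$$
A set $S\in\mathcal S_r$ thus reaches Step 4 with probability $\mu(S)/U_B$ and is returned with probability $1/U_B$.

Summing over $S$ gives $Z\le U_B$. For each $p$ and $h$ there are at most $\Delta^{h-1}$ sequences of length $h-1$, so the inner sum in Eq. (2) is at most $\Delta^r$. ∎

### Proof of Theorem 4

The node set of a $p$-sequence of length $h-1$ belongs to $\mathcal S_j$ for some $j\le h-1$. Each such set comes from at most $\kappa=k^r$ of these sequences. Therefore
$$W_{p,h}(x)\Delta^{r-h}\le\kappa\sum_{j\le h-1}c_j(x)\Delta^{r-h}\le\kappa I(x).\tag{4}$$

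Let $h<r$, and consider the nodes with $W_{p,h}(x)\Delta^{r-h}\ge\kappa Z/q$. They form a prefix of the order used by Prepare. By Eq. (4), they satisfy $qI(x)\ge Z$, so their total degree is at most $\Psi_q\le B$. Hence they all belong to $R_{p,h}$.

Combining this with Eq. (4), every $x\notin R_{p,h}$ satisfies
$$W_{p,h}(x)\Delta^{r-h}\le\frac{\kappa Z}q\min\Big\{1,\frac{qI(x)}Z\Big\}.$$
The inner sum in Eq. (2) is thus at most $\kappa Z\Psi_q/q$.

For $h=r$, the inner sum is at most the number of full $p$-sequences. By Theorem 1(I), this is at most $\kappa\sum_jZ_j=O(Z)$. Adding all terms gives $U_B=O(Z+Z\Psi_q/q)$. ∎

### Proof of Theorem 5

(I) The input determines all the values $U_B$. By Theorem 3, Theorem 2 applies, so the samples are independent and uniform.

The rounds with $B<\Psi_q$ contain at most $2\Psi_q$ trials. By Theorem 4, the expected number of later trials is $O(q+\Psi_q)$. Prepare$(B)$ is called only after $B-1$ trials have been run, and the budgets grow geometrically. The expected cost of all calls to Prepare is therefore at most a constant times the expected number of trials.

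(II) By Theorem 2, $\hat Z=(q-1)/T$ is independent of $m_i$. The inverse moments of the Gamma distribution give
$$\mathbb E\hat Z=Z,\qquad\mathbb E\hat Z^2=\frac{q-1}{q-2}Z^2.$$
Write $d=d_v^{(i)}$. Since $m_i$ is binomial with parameters $q$ and $d/Z$, we obtain $\mathbb E\hat d_v^{(i)}=d$ and
$$\mathbb E\big(\hat d_v^{(i)}\big)^2=\frac{q-1}{q-2}\cdot\frac{(q-1)d^2+dZ}{q}.$$
Subtracting $d^2$ gives the variance.

(III) By the Cauchy–Schwarz inequality and (II),
$$\mathbb E\Big(\sum_i|\hat d_v^{(i)}-d_v^{(i)}|\Big)^2\le J\sum_i\operatorname{Var}(\hat d_v^{(i)})\le\frac{JZ^2}{q-2}.$$
Markov's inequality gives the first claim. The second follows in the same way from $\sum_i\operatorname{Var}(m_i/q)\le1/q$. ∎

### Proof of Theorem 6

For part (II), set $q=1$ throughout. Only nodes within distance $r-1$ of $v$ contribute to $\Psi_q$. If $\Delta<2k$, then $\Psi_q=O(1)$ and there is nothing to prove. Assume $\Delta\ge2k$.

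**Step 1: Alternative inputs.** For $F\subseteq E$, define a graph $G^F$ as follows. Add a copy $x'$ of each node $x$.

- An edge $xy\notin F$ gives the two edges $xy$ and $x'y'$.
- An edge $xy\in F$ gives the two edges $xy'$ and $x'y$.

We call these the lifts of $xy$. They inherit its label and its positions in the neighbor lists. Finally, attach new leaves to each $x'$ until its degree is $\Delta$. Nodes of $V$ keep their degrees, and $G^F$ is a valid input.

For each edge $e$, let $x_e$ be an endpoint with the larger value of $I$. Let $Y_F$ count the $k$-node CISes of $G^F$ that contain $v$ and a node outside $V$. We claim that, for a constant $c>0$,
$$Y_F\ge c\sum_{e\in F}I(x_e).\tag{5}$$

To prove this, take $e\in F$, $j<r$, and $S\in\mathcal S_j$ with $x_e\in S$. Lift a spanning tree of $S$ edge by edge, starting at $v$. The result is a connected set containing exactly one of $x,x'$ for each $x\in S$. One lift of $e$ is incident to the chosen version of $x_e$. Add its other endpoint if that node is absent.

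The resulting set $S^*$ is connected and has $j+1$ or $j+2$ nodes. Since $e\in F$, it contains a copied node, which has degree $\Delta$ and at least $\Delta/2$ neighbors outside $S^*$. Adding any $k-|S^*|$ of these neighbors gives a set counted by $Y_F$. As $k-|S^*|\ge r-1-j$, this produces $\Omega(\Delta^{r-1-j})$ sets.

Each such set arises from at most $2^kk^2$ pairs $(S,e)$, because $S$ is the projection of one of its subsets and $e$ is the projection of one of its edges. Summing over all pairs proves Eq. (5).

**Step 2: Edges that the crawler neglects.** On input $G$, say that a query touches $e$ if it reads $e$ from a neighbor list or tests the adjacency of its endpoints. Let $\pi_e$ be the probability that $e$ is ever touched. Then $\sum_e\pi_e\le Q$.

Put $w_e=\min\{1,qI(x_e)/Z\}$, and write $w(F)$ and $\pi(F)$ for sums over $F$. By Eq. (1), $w(E)\ge\Psi_q/2$. Let $K=5/c$. If $w(E)<K$, then again $\Psi_q=O(1)$.

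Otherwise, sort the edges with $w_e>0$ by increasing $\pi_e/w_e$, and let $F$ be the shortest prefix with $w(F)\ge K$. Then $w(F)\le K+1$, and
$$\pi(F)\le\frac{w(F)}{w(E)}\,Q\le\frac{2(K+1)Q}{\Psi_q}.\tag{6}$$
Eq. (5) also gives $Y_F\ge c\,w(F)Z/q\ge5Z/q$.

**Step 3: The crawler must distinguish the two inputs.** Run the crawler on $G$ and on $G^F$ with the same random choices. The runs agree until an edge of $F$ is touched. Their output distributions therefore have total variation distance at most $\pi(F)$.

In case (I), at most $Z$ of the $k$-node CISes of $G^F$ containing $v$ lie inside $V$. So $q$ uniform samples from $G^F$ all lie inside $V$ with probability at most $(1+5/q)^{-q}\le1/6$. The crawler's output lies inside $V$ with probability at least $2/3$ on $G$, and at most $1/6+1/3$ on $G^F$. Hence $\pi(F)\ge1/6$.

In case (II), the total count in $G^F$ is at least $5Z$. With probability at least $2/3$, the sum of the estimates is at most $3Z/2$ on $G$. With probability at least $2/3$, it is at least $5Z/2$ on $G^F$. Hence $\pi(F)\ge1/3$.

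In both cases Eq. (6) gives $Q\ge\Psi_q/(12(K+1))$. ∎

### Proof of Theorem 7(I)

Fix $0\le j<r$. Put $t=r-1-j$, $A=q\Delta^t$, and $a_x=\min\{1,c_j(x)A/Z\}$. By Eq. (1), $\Psi_q$ is at most the sum over $j$ of $\sum_xa_xd_x$.

Theorem 1(II) gives $\sum_xa_xd_x^{t+1}=O(A)$. Since $c_j(x)$ is an integer, $a_x\le c_j(x)\min\{1,A/Z\}$. Theorem 1(III) then gives
$$\sum_xa_x=O\big(\min\{1,A/Z\}\,Z^{j/r}\big)=O(A^{j/r}).$$
We also have $\sum_xa_x\le n$. By Hölder's inequality,
$$\sum_xa_xd_x\le\Big(\sum_xa_x\Big)^{\frac t{t+1}}\Big(\sum_xa_xd_x^{t+1}\Big)^{\frac1{t+1}}=O\Big(\min\{A^{j/r},n\}^{\frac t{t+1}}A^{\frac1{t+1}}\Big).$$
Since $jt+r=(t+1)(r-t)$, the right side is $O(\Lambda_t)$. Summing over $j$ and using $\Lambda_0=q$ proves the bound.

The running time follows from Theorem 5, because multiplying $q$ by $C\ge1$ multiplies $\Lambda$ by at most $C$. ∎

### Proof of Theorem 7(II)

Let $1\le q\le\min\{\Delta^r,n\Delta\}$. We choose $q$ in Step 3. In this range the second term of every $\Lambda_t$ is at least $q$. For $t\ge1$, the first term is at least $q$ exactly when $q\le\Delta^{r-t}$. We can therefore choose $t$ with $\Lambda_t=\Lambda(n,\Delta,q)$ such that one of the following holds:

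- **Case 1:** $t\ge1$ and $q\le\Delta^{r-t}$.
- **Case 2:** $t=0$ and $q>\Delta^{r-1}$.

Put $A=q\Delta^t$ and $\lambda=A^{1/r}$, so that $1\le\lambda\le\Delta$. We construct $n$-node graphs $G_F$ with degrees at most $\Delta$, indexed by the subsets $F$ of an $M$-element set. Write $Z(F)$ for the value of $Z$ in $G_F$. The family will have four properties.

**(a)** $M=\Omega(\Lambda_t)$.

**(b)** Degrees do not depend on $F$, and the answer to any query depends on the membership in $F$ of at most one element.

**(c)** $Z(\emptyset)=O(A)$ and $\binom{d_v}r=\Omega(A)$.

**(d)** $Z(F\cup\{e\})-Z(F)=\Theta(\Delta^t)$ whenever $e\notin F$.

Both constructions contain a bipartite graph $H$ with sides $X,Y$ and a disjoint copy of $H$ with sides $X',Y'$. The $M$ elements are the edges of $H$. For each $xy\in F$, we replace $xy$ and $x'y'$ by $xy'$ and $x'y$, keeping list positions. This gives (b).

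Below, $\eta>0$ is a small constant, and $\Delta_0$ is then chosen large enough. Isolated nodes are added to bring the number of nodes to $n$.

**Step 1: Construction in Case 1.** Put
$$j=r-t,\qquad g=\min\{\lambda^{j-1},n\},\qquad D_0=(A/g)^{1/(t+1)},\qquad D=\lceil\eta D_0\rceil.$$
Then $gD_0=\Lambda_t$. Also $\lambda\le D_0\le\Delta$, where the upper bound uses $q\le n\Delta$.

Take a complete $b$-ary tree of depth $j-1$ rooted at $v$, where $b=\lceil\eta g^{1/(j-1)}\rceil\le D$. For $j=1$, the tree is just $v$. Let $X$ be its bottom level, so that $|X|=\Theta(g)$. Attach $\lceil\eta\lambda\rceil+r$ extra leaves to $v$, and call the resulting tree the trunk. Complete the graph as follows.

- Let $|Y|=\max\{|X|,D\}$. In $H$, give each node of $X$ exactly $D$ neighbors and each node of $Y$ at most $D$.
- Add a set $P$ of $\max\{|Y|,\lfloor\Delta/4\rfloor\}$ nodes. Join each node of $Y'$ to $\lfloor\Delta/4\rfloor$ nodes of $P$, with no node of $P$ exceeding that degree.

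Both bipartite graphs can be built from cyclic intervals. For large $\Delta_0$ we have $D\le2\eta\Delta$ and $|X|,|Y|\le2\eta n$. For small $\eta$, all degrees are thus at most $\Delta$ and there are at most $n$ nodes. Since $M=|X|D$, property (a) holds.

For (c), the extra leaves give $\binom{d_v}r=\Omega(\lambda^r)$. Degrees within the trunk are $O(\lambda)$, so it contains $O(\lambda^r)=O(A)$ of the counted CISes. Every other counted CIS of $G_\emptyset$ contains a trunk path from $v$ to $X$ and $t+1$ further nodes. The component of $v$ in $G_\emptyset$ has degrees $O(D)$, so there are $O(|X|D^{t+1})=O(A)$ such CISes.

For (d), we bound the number of counted CISes of $G_F$ that contain both ends of a given edge of the form $xy$, $x'y'$, $xy'$, or $x'y$. The constants in these bounds do not depend on $\eta$. Such a CIS contains a simple path from $v$ to one end of the edge that avoids the other end. The path begins by descending the trunk to $X$, so its length $\ell$ is at least $j-1$.

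- *Paths with $\ell\ge j$.* Trace the path backward to its first node in $X$. This takes $\ell-j+1$ steps and determines the whole path. Every node has at most $D$ neighbors in $X$, so there are $O(D\Delta^{\ell-j})$ such paths. After adding the other end of the edge, the remaining $r-\ell-1$ nodes have $O(\Delta)$ choices each. The total is $O(D\Delta^{t-1})$.
- *Paths with $\ell=j-1$.* The edge is $xy$ or $xy'$, and the path is the unique trunk path to $x$. There are $t$ remaining nodes, which gives $O(\Delta^t)$ sets. If the edge is $xy$, then $y$ and all nodes of the path have degree $O(D)$. The first remaining node then has $O(D)$ choices, which gives $O(D\Delta^{t-1})$ sets.

Now add $e=xy$ to $F$. A set that ceases to be connected contains both ends of $xy$ or of $x'y'$. So $O(D\Delta^{t-1})=O(\eta\Delta^t)$ sets are lost. A set that becomes connected contains both ends of a new edge, so $O(\Delta^t)$ sets are gained.

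The gained sets include the trunk path to $x$ together with $y'$ and any $t$ neighbors of $y'$ in $P$. There are $\binom{\lfloor\Delta/4\rfloor}t=\Omega(\Delta^t)$ of these. For small $\eta$, this proves (d).

**Step 2: Construction in Case 2.** Here $A=q$. Put
$$D_0=\min\{\Delta,\sqrt q\},\qquad g=q/D_0^2,\qquad D=\lceil\eta D_0\rceil.$$
If $r=2$, then $D_0=\sqrt q$ and $g=1$. If $r\ge3$, then $D_0=\Delta$ and $1\le g\le\lambda^{r-2}$. In both situations $\lambda\le D_0$, $\sqrt\Delta\le D_0$, and $gD_0\le n$.

Take a complete tree of depth $r-2$ rooted at $v$, with branching factor $\lceil\eta g^{1/(r-2)}\rceil$. For $r=2$, the tree is just $v$. It has $\Theta(g)$ bottom nodes, and at most $g$. Attach $\lceil\eta\lambda\rceil+r$ extra leaves to $v$ to form the trunk.

Give each bottom node $2D$ children, $D$ of them in $X$ and $D$ in $Y$. Let $H$ join $x\in X$ to $y\in Y$ whenever they are siblings. There is no set $P$. For small $\eta$ and large $\Delta_0$, the bounds on degrees and nodes hold. We have $M=\Theta(gD^2)=\Theta(q)$, which is (a). The count used in Step 1 gives $Z(\emptyset)=O(\lambda^r+gD^2)=O(q)$, so (c) holds.

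For (d), consider first a counted CIS that avoids $X'\cup Y'$. It contains the parent of each of its nodes in $X\cup Y$, so it is connected by tree edges alone. The number of these CISes does not depend on $F$.

Nodes of $X'\cup Y'$ have distance at least $r$ from $v$. A counted CIS containing one of them is therefore a tree path followed by one switched edge. Hence $Z(F)=Z(\emptyset)+2|F|$, which proves (d).

**Step 3: The query bound.** Set $q=\delta^2/\varepsilon^2$ for a small constant $\delta\le1$. The constants in (a)–(d) do not depend on $\delta$. Let $s=\min\{q,M/2\}$. Since $\Lambda_t\ge q$, property (a) gives $s=\Theta(q)$.

Put each element into $F$ independently with probability $\rho=s/M\le1/2$. With probability at least $9/10$, we have $|F|\le10s$. In that event, (c) and (d) give $Z(F)=O(A)$.

In the same event, a correct output of either kind yields a number $\hat Z$ with
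$$|\hat Z-Z(F)|\le C\varepsilon A=C\delta\sqrt q\,\Delta^t\tag{7}$$
for a constant $C$. For an $\varepsilon$-estimate, take the sum of its coordinates. For a normalized estimate, consider the orbits in which $v$ is adjacent to all other nodes. Their total frequency is $\sigma=\binom{d_v}r/Z(F)$, which is $\Omega(1)$ by (c). The output gives $\hat\sigma$ with $|\hat\sigma-\sigma|\le\varepsilon$. For small $\varepsilon_0$, the number $\hat Z=\binom{d_v}r/\hat\sigma$ satisfies Eq. (7).

Suppose that the algorithm makes at most $M/20$ expected queries on every $G_F$. Let $\mathcal E$ be the event that it makes at most $M/2$ queries and Eq. (7) holds. By Markov's inequality and a union bound,
$$\Pr(\mathcal E)\ge\tfrac23-\tfrac1{10}-\tfrac1{10}=\tfrac7{15}.$$

We now bound $\Pr(\mathcal E)$ from above. By (b), each query can be answered by revealing the membership of at most one element. Condition on the algorithm's random choices and on the memberships revealed in a run with at most $M/2$ queries. This fixes $\hat Z$. The remaining $M'\ge M/2$ elements still belong to $F$ independently with probability $\rho$.

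By (d), adding an element increases $Z(F)$ by at least $c'\Delta^t$ for a constant $c'>0$. Fix a half-open interval of that length. The subsets of the remaining elements for which $Z(F)$ lies in this interval form an antichain.

If this antichain has $u_l$ sets of size $l$, the LYM inequality [20] states that $\sum_lu_l/\binom{M'}l\le1$. Its probability is therefore at most
$$\max_l\binom{M'}l\rho^l(1-\rho)^{M'-l}=O\Big(\frac1{\sqrt{M'\rho(1-\rho)}}\Big)=O\Big(\frac1{\sqrt q}\Big).$$

The values allowed by Eq. (7) are covered by $O(1+\delta\sqrt q)$ such intervals. Thus $\Pr(\mathcal E)=O(\delta+1/\sqrt q)$. Choose $\delta$ small, and then $\varepsilon_0$ small enough that $q$ is large. This makes $\Pr(\mathcal E)<7/15$, a contradiction.

On some $G_F$, the algorithm therefore makes more than $M/20=\Omega(\Lambda(n,\Delta,q))$ expected queries. Finally, $\Lambda(n,\Delta,q)\ge\delta^2\Lambda(n,\Delta,\varepsilon^{-2})$. ∎

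## References

[1] N. Pržulj. Biological network comparison using graphlet degree distribution. *Bioinformatics*, 2007.

[2] P. Wang, X. Zhang, Z. Li, J. Cheng, J. C. S. Lui, D. Towsley, J. Zhao, J. Tao, and X. Guan. A fast sampling method of exploring graphlet degrees of large directed and undirected graphs. arXiv:1604.08691, 2016.

[3] M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.

[4] T. Hočevar and J. Demšar. A combinatorial approach to graphlet counting. *Bioinformatics*, 2014.

[5] N. Pashanasangi and C. Seshadhri. Efficiently counting vertex orbits of all 5-vertex subgraphs, by EVOKE. *WSDM*, 2020.

[6] E. R. Elenberg, K. Shanmugam, M. Borokhovich, and A. G. Dimakis. Distributed estimation of graph 4-profiles. *WWW*, 2016.

[7] R. A. Rossi, R. Zhou, and N. K. Ahmed. Estimation of graphlet statistics. arXiv:1701.01772, 2017.

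[8] M. Jha, C. Seshadhri, and A. Pinar. Path sampling: A fast and provable method for estimating 4-vertex subgraph counts. *WWW*, 2015.

[9] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, and A. Panconesi. Motif counting beyond five nodes. *ACM TKDD*, 2018.

[10] M. Bressan. Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102; short version in *STOC*, 2021.

[11] M. Gonen, D. Ron, and Y. Shavitt. Counting stars and other small subgraphs in sublinear time. *SIAM J. Discrete Math.*, 2011.

[12] T. Eden, D. Ron, and C. Seshadhri. Sublinear time estimation of degree distribution moments: The arboricity connection. *SIAM J. Discrete Math.*, 2019.

[13] C. Fan and W. Shin. The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604, 2026.

[14] T. Eden and W. Rosenbaum. Lower bounds for approximating graph parameters via communication complexity. *APPROX/RANDOM*, 2018.

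[15] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

[16] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.

[17] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, and S. Yan. Instance-optimality of single-pair personalized PageRank. arXiv:2611.12198, 2026.

[18] M. D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.*, 1991.

[19] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.

[20] D. Lubell. A short proof of Sperner's lemma. *J. Combinatorial Theory*, 1966.
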